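\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An Auction-Based Proof of the Ratio $2+2\epsilon$ for the
Energy-Aware Profit Maximizing Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Li, Liu, Zhang and
Cai: if the optimal profit is nonnegative, then the profit per unit
time of a bag of tasks on heterogeneous machines can be approximated
within a factor $2+2\epsilon$, with a bound on the number of
arithmetic operations that is independent of the number of tasks. Our
bound is polynomial in the numbers of task types and machines, in
$1/\epsilon$, and in the bit length of the time and power data. The
original proof solves linear programs, rounds them by $b$-matching,
and finishes with list scheduling. Here, bundles of tasks bid for
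machine time, and the busiest machine repeatedly rejects its lowest
bid. One inequality bounds both the energy and the number of rounds
needed. No outside result is used.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
The operator of a heterogeneous computing system can save electricity
by using only its most economical machines, but the work then takes
longer. Tarplee, Maciejewski and Siegel \cite{Tarplee14} expressed
this trade-off as the maximization of profit per unit time. Their
workloads contain very many tasks of only a few types. Li, Liu, Zhang
and Cai \cite{Li15} proved that a worst-case performance ratio of
$2+2\epsilon$ can be reached with a running time independent of the
number of tasks.

The proof in \cite{Li15} guesses the makespan and solves a linear
program (LP). It rounds the solution by a $b$-matching version of the
method of Shmoys and Tardos \cite{Shmoys93}, whose guarantee it
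quotes. It then distributes the tasks within each machine type by a
batched longest-processing-time rule. The simplest substitute for the
rounding step that we know is iterative relaxation \cite{Lau11}. This
removes the matching, but it still needs an LP solver, the rank
property of extreme points, and a counting argument showing that some
constraint can be dropped. Gairing, Monien and Woclaw
\cite{Gairing07} avoid the LP by an unsplittable flow algorithm, but
their problem has a makespan objective and no energy.

We replace both the solving and the rounding by an auction, in which
no fractional schedule ever appears. The closest earlier procedure is
due to Dean, Goemans and Immorlica \cite{Dean06}. They adapt the
proposals and rejections of Gale and Shapley \cite{Gale62} so that a
machine is overloaded by at most one job, and obtain an analogue of
\cite{Shmoys93} for preference lists instead of costs. We attach a
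payment to each proposal, as in the auctions of
\cite{Kelso82,Demange86,Bertsekas88}. Removing a small additive error
by integrality is also a standard device there \cite{Bertsekas88}.
Multiplicative price updates have been used for budgeted allocation
\cite{Chakrabarty10} and for weighted matching \cite{Zheng23}. Our
grouping of identical tasks is a many-machine form of the binary
splitting used for bounded knapsack \cite{Martello90}. What we add is
the observation that these ideas together control the energy exactly
and the makespan within $2+2\epsilon$, by a very short argument.

\subsection{Contributions and Outline}
We provide:

1) A pigeonhole rule that groups the tasks into few bundles;

2) A two-step auction for the bundles, analyzed by adding up what they
pay;

3) A self-contained proof of the ratio $2+2\epsilon$ for all instances
with nonnegative optimum, with an operation bound independent of the
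number of tasks.

The gain is in simplicity. We do not claim a faster algorithm, and our
bound has a higher degree in the number of machines than that of
\cite{Li15}.

Section II fixes the notation. Section III contains the algorithm and
the whole proof. Section IV closes with some remarks.

\section{The Mathematical Model}
We use the model of \cite{Li15}. There are $T_i$ tasks of type $i$,
for $i=1,\ldots,T$, and $M_j$ machines of type $j$, for
$j=1,\ldots,M$. Put $n=\sum_iT_i$ and $m=\sum_jM_j$, and number the
individual machines $k=1,\ldots,m$. On machine $k$, a task of type $i$
takes time $ETC_{ik}>0$ and draws power $APC_{ik}\geq0$. Machines of
the same type have the same values.

A \emph{schedule} $\mathbf{x}$ consists of integers $x_{ik}\geq0$ with
$\sum_kx_{ik}=T_i$ for every $i$. Its makespan and energy are
\begin{align*}
MS(\mathbf{x})&=\max_k\sum_i x_{ik}ETC_{ik},\\
E(\mathbf{x})&=\sum_{i,k}x_{ik}APC_{ik}ETC_{ik}.
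\end{align*}
Given a price $p$ and an energy cost $c\geq0$, the
\emph{Energy-Aware Profit Maximizing Scheduling} (EAPMS) problem asks
for a schedule attaining
\begin{equation}\label{eq:obj}
OPT=\max_{\mathbf{x}}\frac{p-cE(\mathbf{x})}{MS(\mathbf{x})}.
\end{equation}
A performance ratio presupposes $OPT\geq0$, here and implicitly in
\cite{Li15}: otherwise no schedule has value at least
$OPT/(2+2\epsilon)$.

The data are rational. Changing the units of time and power multiplies
all objective values by one positive constant. We may therefore assume
that all $ETC_{ik}$ and $APC_{ik}$ are integers, and we let $W$ be the
largest of them. Running time is the number of arithmetic operations,
including comparisons and rounding to an integer.

\section{An Auction-Based Algorithm}

\subsection{Overview}
Suppose that machines charge for their time, and that every task goes
where its energy plus its payment is least. Suppose also that a
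machine charges only if it is at least as busy as in an optimal
schedule. Then the tasks pay at least as much as they would in the
optimal schedule, although their energy plus payment is no larger. So
their energy is no larger.

The auction in Section III-C produces an approximate form of this
situation. Before it starts, Section III-B reduces the number of
bidders. Let $0<\epsilon\leq1$. Decreasing $\epsilon$ by at most half,
we may assume that $1/\epsilon$ is an integer. Throughout,
\[
Q=Tm^2W/\epsilon,\qquad g=\lceil n/Q\rceil .
\]

\subsection{Task-Type-Based Bundling}
A \emph{bundle} is a set of tasks of one type that will run on the
same machine. Each task type $i$ is treated as follows.

\smallskip
{\sc Algorithm A}

{\it Step 1}. Let $u$ be the number of tasks of type $i$ not yet
bundled. If $\lceil u/m\rceil\geq g$, form a bundle whose size is
$\lceil u/m\rceil$ rounded down to a multiple of $g$, and repeat this
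step.

{\it Step 2}. Put the $u$ \emph{leftover} tasks on a machine $k$ that
minimizes $APC_{ik}ETC_{ik}$.

\begin{theorem}\label{thm:bundle}
The number $N$ of bundles satisfies $1\leq N\leq T(1+2m\ln Q)$. For
every schedule $\mathbf{x}$, the leftover tasks take total time at
most $\epsilon MS(\mathbf{x})$, and tasks of equal type can be renamed
so that $\mathbf{x}$ keeps each bundle on one machine.
\end{theorem}

\begin{proof}
Among any $u$ tasks of one type, $\mathbf{x}$ puts at least
$\lceil u/m\rceil$ on the same machine. Taking each successive bundle
from such a group gives the renaming.

Each type has at most $m(g-1)<mn/Q$ leftover tasks, so there are fewer
than $\epsilon n/(mW)$ in all. Hence $N\geq1$, and the leftover time
is at most $\epsilon n/m$. Every task takes at least one unit of time,
so $n/m\leq MS(\mathbf{x})$.

Since $\lfloor y\rfloor\geq y/2$ for $y\geq1$, a new bundle contains
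at least $u/(2m)$ tasks. After $h$ bundles of one type, we thus have
$u\leq n\exp(-h/(2m))$. A further bundle requires $u\geq g\geq n/Q$,
and therefore $h\leq2m\ln Q$.
\end{proof}

\subsection{Auction-Based Assignment}
In this subsection we ignore the leftover tasks. Let $t_{bk}$ and
$e_{bk}$ be the time and energy of bundle $b$ on machine $k$. Each
$e_{bk}$ is a multiple of $g$, and $0\leq e_{bk}\leq Wt_{bk}$. An
\emph{assignment} $\sigma$ maps bundles to machines. The \emph{load}
of a machine is the total time of its bundles, $MS(\sigma)$ is the
largest load, and $E(\sigma)=\sum_be_{b,\sigma(b)}$.

The \emph{rates} are the numbers
\[
\eta(1+\epsilon/2)^s\quad(s=0,1,\ldots),
\qquad\text{where }\eta=\frac{1}{2QW}.
\]
Fix a threshold $\tau\geq\max_b\min_kt_{bk}$. A \emph{bid} of bundle
$b$ consists of a machine $k$ with $t_{bk}\leq\tau$ and a rate $r$.
Its \emph{payment} is $rt_{bk}$, and its \emph{cost} is
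$e_{bk}+rt_{bk}$. Initially no bid has been rejected. The auction
proceeds in rounds, with all ties broken by smallest index.

\smallskip
{\sc Algorithm B}

{\it Step 1}. Every bundle makes the cheapest of its bids that has not
been rejected, and goes to that machine. Record this assignment.

{\it Step 2}. If a bid of rate above $4Q$ has already been rejected,
stop. Otherwise a machine of largest load rejects one bid of lowest
rate among those it holds, and the next round begins.
\smallskip

A bundle keeps its bid until that bid is rejected. No bid is rejected
twice. So the auction stops within $NmK+2$ rounds, where $K$ is the
number of rates not exceeding $4Q$.

\begin{theorem}\label{thm:auction}
Let $\sigma^*$ be any assignment, and let
$\tau=\max_bt_{b,\sigma^*(b)}$. Then {\sc Algorithm B} records an
assignment $\sigma$ with
\[
E(\sigma)\leq E(\sigma^*),\qquad
MS(\sigma)\leq(2+\epsilon)MS(\sigma^*).
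\]
\end{theorem}

\begin{proof}
Put $C=MS(\sigma^*)$, so that $\tau\leq C$. Consider the first round
with makespan at most $(2+\epsilon)C$, or the last round if there is
none. Let $\sigma$ be its assignment. Let $\rho_k$ be the highest rate
rejected by machine $k$ before this round, or $0$ if $k$ has rejected
nothing, and put $R=\sum_k\rho_k$. We bound the total cost of the bids
in this round from both sides.

\emph{From below.} If $\rho_k>0$, look at the most recent rejection by
$k$ at rate $\rho_k$. The load of $k$ then exceeded $(2+\epsilon)C$,
and the rejected bundle had time at most $C$ and a lowest rate. So $k$
kept more than $(1+\epsilon)C$ units of time at rates at least
$\rho_k$. It still holds these bids, because its later rejections had
lower rates. The total cost is therefore at least
$E(\sigma)+(1+\epsilon)CR$.

\emph{From above.} Bundle $b$ could bid on $k=\sigma^*(b)$ at the
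smallest rate above $\rho_k$. This bid has not been rejected, and its
rate is at most $(1+\epsilon/2)\rho_k+\eta$. All loads of $\sigma^*$
are at most $C$, so the total cost is at most
$E(\sigma^*)+(1+\epsilon/2)CR+\eta D$, where
$D=\sum_bt_{b,\sigma^*(b)}$.

The two bounds give
\begin{equation}\label{eq:key}
E(\sigma)+\frac{\epsilon}{2}\,CR\;\leq\;E(\sigma^*)+\eta D .
\end{equation}
Since $D\leq nW$, we have $\eta D\leq n/(2Q)<g$. Both energies are
multiples of $g$, so \eqref{eq:key} yields
$E(\sigma)\leq E(\sigma^*)$.

Since $D\leq mC$, the right side of \eqref{eq:key} is at most
$(W+\eta)D\leq2WmC$. Hence $R\leq4mW/\epsilon\leq4Q$. No rate above
$4Q$ has been rejected, so the chosen round is not the last one. By
its choice, $MS(\sigma)\leq(2+\epsilon)C$.
\end{proof}

\subsection{Performance Analysis}
The complete algorithm runs {\sc Algorithm A}, and then runs
{\sc Algorithm B} for every threshold $\tau\geq\max_b\min_kt_{bk}$
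that occurs among the numbers $t_{bk}$. Each recorded assignment,
together with the leftover tasks, is a schedule. The output is one of
these schedules with the largest profit per unit time.

\begin{theorem}[The ratio of \cite{Li15}]\label{thm:main}
For $0<\epsilon\leq1$ and every EAPMS instance with $OPT\geq0$, the
output has profit per unit time at least $OPT/(2+2\epsilon)$. The
number of arithmetic operations is bounded by a polynomial in $T$,
$m$, $1/\epsilon$ and $\log W$, independently of the number of tasks.
\end{theorem}

\begin{proof}
Let $\mathbf{x}^*$ be optimal for \eqref{eq:obj}. By
Theorem~\ref{thm:bundle}, it consists of an assignment $\sigma^*$ of
the bundles and some placement of the leftover tasks. Take $\sigma$
from Theorem~\ref{thm:auction}, and let $\hat{\mathbf{x}}$ be the
schedule that the algorithm forms from it. The leftover tasks use the
least possible energy in $\hat{\mathbf{x}}$, and add at most
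$\epsilon MS(\mathbf{x}^*)$ to any load. Thus
\begin{equation}\label{eq:bi}
E(\hat{\mathbf{x}})\leq E(\mathbf{x}^*),\quad
MS(\hat{\mathbf{x}})\leq(2+2\epsilon)MS(\mathbf{x}^*).
\end{equation}
As $p-cE(\mathbf{x}^*)\geq0$, it follows that
\[
\frac{p-cE(\hat{\mathbf{x}})}{MS(\hat{\mathbf{x}})}
\geq\frac{p-cE(\mathbf{x}^*)}{(2+2\epsilon)MS(\mathbf{x}^*)}
=\frac{OPT}{2+2\epsilon}.
\]

For the running time, put $L=\ln(2Q)$, which does not involve $n$.
Then $N=O(TmL)$, and $K=O(L/\epsilon)$ because
$4Q/\eta=8Q^2W\leq8Q^3$. A bundle is stored as a type and a size, so
{\sc Algorithm A} takes $O(N+Tm)$ operations. There are at most $NM$
thresholds, each with at most $NmK+2$ rounds. The bids of a bundle on
one machine are rejected in increasing order of rate, so it suffices
to store the lowest remaining rate for each pair $(b,k)$. Setting this
up takes $O(Nm)$ operations per threshold. Only one bundle changes its
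bid between rounds, so a round takes $O(N+Tm)$ operations, including
the evaluation of its schedule. The total is
$O(MT^3m^4L^4/\epsilon)$.
\end{proof}

All rates that occur have exponent $s\leq K+1$. The numbers involved
therefore have bit length polynomial in the input length and
$1/\epsilon$. In particular, the algorithm is also polynomial in the
bit model when the $T_i$ are written in binary and the machines are
listed individually.

\section{Discussion and Future Work}
The inequalities \eqref{eq:bi} are the same two from which \cite{Li15}
derives its ratio. There, the loss of $2\epsilon$ comes from guessing
the makespan before applying the factor-$2$ rounding theorem of
\cite{Shmoys93}. We neither use nor reprove that rounding theorem, and
our loss comes from the spacing of the rates and from the leftover
tasks.

The proof of \eqref{eq:bi} does not use the optimality of
$\mathbf{x}^*$, and neither {\sc Algorithm A} nor {\sc Algorithm B}
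reads $p$ or $c$. One list of recorded schedules therefore serves for
all prices and energy costs with $OPT\geq0$.

For $c=0$ and $p>0$, the EAPMS problem is makespan minimization on
unrelated machines. A constant ratio below $2$, asked for in
\cite{Li15}, would thus improve the bound of Lenstra, Shmoys and
Tardos \cite{Lenstra90}, which recent work still reports as the best
known constant \cite{Bruchhold26}. In our proof the factor $2$ has a
single source: a machine must retain about $C$ units of load after
rejecting a bundle whose time may itself be $C$.

\end{document}
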